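# Tight Iteration Bounds for Monotone Policy Iteration Beyond the Tabular Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reliable Policy Iteration (RPI), due to Eshwar et al. (2026), keeps its value estimates monotone and below the true values under arbitrary function approximation. We determine how many iterations it needs. With $S$ states, $A$ actions and a strictly monotone norm, its estimate changes at most $A^S$ times, and this bound is attained. With $d$ linear features, $2\le d\le S/10+1$, the worst case is $(\Theta(SA/d))^{d-1}$. The lower bound holds for *every fixed discount factor*, a regime in which classical policy iteration is strongly polynomial. The count is also discontinuous in the features. On one instance, RPI finds the optimal Q-function in two iterations. After an arbitrarily small change to *one entry* of the feature matrix, it needs exponentially many, although the optimal Q-function remains representable. The exponential delay extends to Conservative RPI, and to every method that continues from RPI's first estimate and preserves its Bellman inequalities.

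## 1 INTRODUCTION

Function Approximation (FA) deprives Policy Iteration (PI) of most of its guarantees. With exact evaluation, PI improves monotonically and stops after finitely many steps. For a fixed discount factor, the number of steps is polynomial in the numbers of states and actions (Ye, 2011). With approximate evaluation, PI may cycle forever (Bertsekas, 2011).

Eshwar et al. (2026) recover monotonicity by redesigning the evaluation step. Their Reliable Policy Iteration (RPI) raises the current estimate as far as the function class and a Bellman inequality allow. Its conservative variant, CRPI, evaluates in the same way and mixes successive policies. Both produce estimates that increase to a limit, and RPI coincides with PI in the tabular case. Their analysis does not bound the number of RPI iterations, and their rate for CRPI assumes that every evaluation is uniformly accurate.

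This leaves two questions. (i) How many iterations can RPI take? (ii) If the function class represents every Q-function almost exactly, does RPI behave almost like PI? Our contributions are as follows.

1. **Finite Termination:** For any closed function class, RPI changes its estimate at most $A^S$ times. The bound is exact for all $S$, $A$ and discount factors (Theorem 3.1).

2. **A Tight Bound for Linear FA:** With $d$ features, the worst case is $(\Theta(SA/d))^{d-1}$, with absolute constants (Theorem 3.2). The hard MDPs are deterministic and end after two transitions.

3. **Discontinuity in the Features:** The answer to (ii) is no. Changing one feature entry by any $\epsilon\in(0,1]$ can raise the iteration count from two to $(\Omega(SA/d))^{d-4}$. Dropping the monotonicity constraint brings it back to two (Theorem 3.4).

4. **A Barrier for Other Update Rules:** The delay remains exponential for CRPI with any step sizes. It remains so for any other continuation that preserves RPI's inequalities (Theorem 3.5).

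## 2 RELATED WORK

**Complexity of Exact PI.** With discount factor $\gamma$, PI takes $O\big(\frac{SA}{1-\gamma}\log\frac1{1-\gamma}\big)$ iterations (Scherrer, 2016; Akian and Gaubert, 2013), which sharpens the bound of Ye (2011). It takes $O(A^S/S)$ iterations for any discount factor (Mansour and Singh, 1999). Exponential lower bounds go back to Fearnley (2010), and Zhong and Ye (2026) recently obtained one for deterministic two-action MDPs. Their discount factor necessarily tends to one. Ours is arbitrary, because the difficulty is placed in the features.

**Bellman-Constrained FA.** Approximate linear programming (de Farias and Van Roy, 2003) imposes Bellman inequalities in a single program. Petrik and Zilberstein (2011) study bilinear programs with such constraints. They prove that global optimization is NP-hard and analyze a convergent alternating method. The other study of RPI that we know of concerns empirical robustness (Eshwar et al., 2025). To our knowledge, the worst-case iteration count of RPI has not been studied.

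**Hardness under Linear FA.** Weisz et al. (2021) prove exponential query lower bounds when the optimal Q-function is realizable, using exponentially large MDPs. If all Q-functions are nearly realizable, approximate PI efficiently finds a nearly optimal policy (Lattimore et al., 2020). The instances of Theorem 3.4 belong to this easy regime and are given explicitly.

**Sources of Our Techniques.** Our construction traces a Gray code, as do the cubes of Klee and Minty (1972). It uses the repeated folding that gives deep networks many linear pieces (Montúfar et al., 2014; Telgarsky, 2016). Counting the segments needed to cross a winding region is a known route to lower bounds for interior point methods (Allamigeon et al., 2018).

Bounding iterations by counting geometric partitions is familiar from $k$-means (Inaba et al., 1994). Our counting lemma is a coarse relative of results on Minkowski sums and maxout networks (Adiprasito and Sanyal, 2016; Montúfar et al., 2022), in a form that allows ties.

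## 3 PROBLEM FORMULATION AND MAIN RESULTS

Section 3.1 recalls RPI. Sections 3.2 and 3.3 answer our two questions. Complete proofs are in Appendix A.

### 3.1 Setup and Problem Formulation

Consider an MDP with $S$ states, actions $\{0,\dots,A-1\}$ where $A\ge2$, transition kernel $P$, rewards $r$, and discount factor $\gamma\in(0,1)$. For a stationary policy $\mu$ and $f\in\mathbb R^{SA}$, let

$$T_\mu f(s,a)=r(s,a)+\gamma\sum_{s',a'}P(s'|s,a)\,\mu(a'|s')f(s',a'),\qquad Tf=\max_\mu T_\mu f.$$

The fixed points of these operators are $Q_\mu$ and $Q_*$. Vector inequalities and maxima are coordinate-wise. The *loss* of a policy is the largest gap, over starting states, between the optimal return and its own.

We call $f$ a *certificate* for $\mu$ if $T_\mu f\ge f$. Iterating $T_\mu$ then gives $f\le Q_\mu\le Q_*$.

RPI takes a closed class $\mathcal F\subseteq\mathbb R^{SA}$, a policy $\mu_0$, and a certificate $f_0\in\mathcal F$ for $\mu_0$. We take $\mu_0$ to be deterministic. For $k=0,1,\dots$, RPI computes

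$$f_{k+1}\in\arg\max\big\{\|f-f_k\| : f\in\mathcal F,\ T_{\mu_k}f\ge f\ge f_k\big\}\tag{1}$$

and lets $\mu_{k+1}$ be a deterministic greedy policy for $f_{k+1}$. CRPI instead mixes that greedy policy with $\mu_k$. Both methods satisfy

$$T_{\mu_k}f_k\ge f_k\qquad\text{and}\qquad T_{\mu_k}f_{k+1}\ge f_{k+1}\ge f_k\tag{2}$$

for all $k$ (Eshwar et al., 2026, Theorems 3.1 and 3.9).

Throughout, the norm in (1) is any *strictly monotone* norm: $f\ge f'\ge0$ and $f\ne f'$ imply $\|f\|>\|f'\|$. This is the condition under which Eshwar et al. show that RPI generalizes PI. It holds for all weighted $\ell_p$ norms with $p<\infty$. Under it, a greatest element of the feasible set in (1), when one exists, is the unique maximizer.

Iteration $k$ is *productive* if $f_{k+1}\ne f_k$. Our goal is to count productive iterations. If ties are broken by a fixed ordering of the actions, nothing changes after the first unproductive iteration $k\ge1$.

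### 3.2 The Iteration Complexity of RPI

**Theorem 3.1 (General FA).** *Every run of RPI has at most $A^S$ productive iterations. For all $S$, $A$ and $\gamma$, there are an MDP, a finite class and an initialization with exactly $A^S$.*

For linear FA, let $N_\gamma(S,A,d)$ be the largest possible number of productive iterations. The maximum is over MDPs, subspaces $\mathcal F$ of dimension at most $d$, initializations, and ways of breaking ties.

**Theorem 3.2 (Linear FA).** *Let $m=d-1\ge1$ and $S\ge10m$. For every $\gamma\in(0,1)$,*

$$\Big(\frac{SA}{12\,m}\Big)^{m}\ \le\ N_\gamma(S,A,d)\ \le\ 9\Big(\frac{23\,SA}{m}\Big)^{m}.$$

*The upper bound needs only $S\ge m$. The lower bound holds from $f_0=0$ under every tie-breaking rule. Its MDP is deterministic, has rewards in $\{0,\frac12,1\}$, and reaches a zero-reward absorbing state within two transitions.*

For contrast, one family of classes does retain the speed of PI. It includes state aggregation and the functions with a given Lipschitz constant. The proof reduces to the action-elimination argument of Ye (2011), in the nonlinear form of Akian and Gaubert (2013).

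**Proposition 3.3 (Max-closed classes).** *Suppose $\mathcal F$ is also closed under coordinate-wise maxima and under adding multiples of $\mathbf 1$. Then RPI has at most $S(A-1)L+1$ productive iterations, where $L=1+\lfloor\log(1-\gamma)/\log\gamma\rfloor$.*

**Discussion.** These results have three consequences.

1. **RPI reaches its limit.** The convergence proved by Eshwar et al. always occurs in finitely many steps. For fixed $d$, the worst case is $\Theta((SA)^{d-1})$, however close $\gamma$ is to one.

2. **Discounting does not make RPI fast.** With $A=2$ and $S=10m$, RPI can need $2^{\Omega(S)}$ iterations on an MDP that PI solves in two. Under a weighted $\ell_1$ norm, each of these iterations is only a linear program of polynomial size.

3. **The choice of norm is immaterial.** Every feasible set in the counted iterations of our lower bounds has a greatest element. All strictly monotone norms therefore give the same estimates.

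### 3.3 The Cost of Monotonicity

Fix $m\ge1$, $S\ge10m$, $A\ge2$ and $\gamma\in(0,1)$. Set

$$q=\Big\lfloor\frac{S-5}{2m}\Big\rfloor,\qquad n=q(A-1)+1.\tag{3}$$

Since $(S-5)/(2m)\ge S/(4m)>2$, we have $q\ge2$ and $q\ge S/(6m)$. Hence $n\ge\max\{3,\,SA/(12m)\}$.

**Theorem 3.4 (One feature entry).** *On the MDP of Theorem 3.2, there are matrices $\Phi_\epsilon\in[-1,1]^{SA\times(m+4)}$, $0\le\epsilon\le1$, of full column rank. They agree except in one entry, which equals $\epsilon$. Let $\mathcal F_\epsilon$ be the column space of $\Phi_\epsilon$, and start from $\mu_0\equiv0$ and $f_0=0$. Then the following hold.*

1. *$\mathcal F_\epsilon$ contains $\mathbf 1$ and $Q_*$. Every $Q_\mu$ is within $\epsilon/2$ of $\mathcal F_\epsilon$ in $\ell_\infty$.*
2. *If $\epsilon=0$, RPI gives $f_2=Q_*$.*
3. *If $\epsilon>0$, RPI reaches $Q_*$ after exactly $n^m+1$ iterations. Each of its first $n^m$ policies has loss at least $1/2$.*
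4. *If (1) is replaced by maximizing $\mathbf 1^\top f$ over all certificates $f\in\mathcal F_\epsilon$ for $\mu_k$, then $f_2=Q_*$ for every $\epsilon$.*

One might hope to avoid the delay by lookahead, by mixing policies, or by choosing a different feasible estimate. Once the first evaluation has been made, the delay stays exponential under all of these.

**Theorem 3.5 (All reliable continuations).** *In Theorem 3.4, let $\epsilon>0$ and let $f_1$ be RPI's first estimate. Let $(\mu_k,f_k)_{k\ge1}$ be any sequence of stochastic policies and members of $\mathcal F_\epsilon$ that satisfies (2). Then $\mu_k$ has loss at least $1/2$ whenever*

$$k\le\frac{n^m}{n+3m}.$$

*In particular, this holds for CRPI with any step sizes in $[0,1]$.*

**Remark 3.6 (Comparison with Eshwar et al., 2026).** Their Theorem 3.12 bounds CRPI's suboptimality by the larger of $2C_1/k$ and a term that vanishes with $\epsilon$. It assumes that every feasible set has a greatest element within $\epsilon$ of $Q_\mu$. For a uniform initial distribution and fixed $\gamma$, their constant $C_1$ is polynomial in $SA$. On our instance, their measure of suboptimality stays at $\gamma/(2SA)$ for exponentially many iterations, however small $\epsilon$ is. Their assumption therefore cannot be weakened to the usual one that every $Q_\mu$ is within $\epsilon$ of the class.

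**Remark 3.7 (Pessimistic initialization).** Starting from a very low $f_0$ is not a remedy. With two more states and one more feature, the delay of Theorem 3.4(3) occurs for every initial certificate, provided that ties go to the lowest-numbered action. See Appendix A.4.

## 4 PROOF SKETCHES

*Upper bounds.* Once RPI has evaluated a policy, no strictly larger member of $\mathcal F$ is a certificate for that policy. Each policy is therefore productive at most once. Likewise, each pattern of maximizing actions occurs in at most two productive iterations $k\ge1$. Patterns are invariant under positive scaling, so a $d$-dimensional class leaves $d-1$ degrees of freedom. McMullen's upper bound theorem then counts them.

*The lower bound in Theorem 3.2.* A deterministic, zero-reward transition from $(s,a)$ to $u$ imposes the constraint $f(s,a)\le\gamma f(u,\mu(u))$. The policy's action at $u$ thus selects a linear inequality on the weights. We let the policy encode a word $c\in\{0,\dots,n-1\}^m$, and we arrange that the selected inequalities cut out a thin parallelepiped $\Pi_c$.

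In Gray-code order, these parallelepipeds overlap to form a folded corridor. The top vertex of each has the next word as its greedy policy. We then add a large multiple of the height to the estimates on both sides of each of these constraints. This term cancels in the constraints and in the greedy comparisons, but it makes the top vertex the coordinate-wise greatest certificate. RPI therefore visits all $n^m$ parallelepipeds.

*Theorem 3.4.* The Q-functions of our MDP differ in only one coordinate. Adding $Q_*$ and the indicator of that coordinate makes all of them realizable. We also give the indicator the value $\epsilon$ at an irrelevant pair whose estimate is already exact. The Bellman inequality forbids raising that estimate, and monotonicity forbids lowering it. The indicator's weight is therefore frozen at zero, and RPI is confined to the corridor.

*Theorem 3.5.* The certificates for a fixed policy form a convex set. By (2), each step is then a straight segment inside the corridor. Such a segment gains less than $n+3m$ in height, while the corridor has height greater than $n^m$.

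## 5 A WORKED EXAMPLE

Take the construction of Appendix A.3 with $A=2$, $q=2$ and $m=2$, so that $n=3$. It has 13 states and three features, with weights $(\tau,x_1,x_2)$. From the first evaluation onward, $\tau=1$.

The greedy policy's first digit counts the thresholds in $\{1.5,2.5\}$ that lie below $x_1$. Its second digit counts those in $\{4.5,8.5\}$ that lie below $x_2$. The run is as follows.

| Iteration $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| Word of $\mu_k$ | 0,0 | 1,0 | 2,0 | 2,1 | 1,1 | 0,1 | 0,2 | 1,2 | 2,2 |
| $x_1$ in $f_{k+1}$ | 2 | 3 | 4 | 2 | 1 | 0 | 2 | 3 | 4 |
| $x_2$ in $f_{k+1}$ | 3 | 4 | 5 | 7 | 8 | 9 | 11 | 12 | 13 |

The weight $x_1$ sweeps back and forth while the height $x_2$ rises. Only one decision affects $Q_{\mu_k}$, and RPI corrects it when $x_2$ reaches 13.

## 6 CONCLUSION

RPI inherits finite termination from PI but loses its polynomial iteration bound. Under linear FA, its worst case matches the largest possible number of greedy patterns, up to a constant factor per dimension. The monotonicity constraint can turn an arbitrarily small approximation error into an exponential delay, and conservative policy updates do not remove that delay.

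These are worst-case results in exact arithmetic. The action gaps in our estimates are exponentially small, so the results do not conflict with RPI's reported empirical performance. Its iteration count under random features remains open.

# Appendix

## A PROOFS

### A.1 General Classes and Upper Bounds

**Claim A.1.** *In a run of RPI, if $k<l$ and $f_l$ is a certificate for $\mu_k$, then $f_l=f_{k+1}$.*

*Proof.* The vector $f_l$ is feasible at iteration $k$, and $f_l-f_k\ge f_{k+1}-f_k\ge0$. If $f_l\ne f_{k+1}$, strict monotonicity contradicts the optimality of $f_{k+1}$. ∎

**Proof of Theorem 3.1.** Suppose $k<l$ and $\mu_k=\mu_l$. By (2) and Claim A.1, both $f_l$ and $f_{l+1}$ equal $f_{k+1}$. Productive iterations therefore use distinct deterministic policies, of which there are $A^S$.

For tightness, let every action be a self-loop with reward zero. Put $K=A^S$. List the deterministic policies as $\pi_0,\dots,\pi_{K-1}$ in Gray-code order, so that consecutive policies differ at one state. Set $\pi_{-1}=\pi_0$ and $\pi_K=\pi_{K-1}$. For $0\le k\le K$, define

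$$g_k(s,a)=-(\gamma/3)^k\cdot\begin{cases}1&\text{if }a=\pi_k(s),\\ 1/\gamma&\text{if }a=\pi_{k-1}(s)\ne\pi_k(s),\\ 2/\gamma&\text{otherwise.}\end{cases}$$

Then $g_0<g_1<\dots<g_K$, and $\pi_k$ is the unique greedy policy for $g_k$.

For deterministic $\mu$, the vector $g_k$ is a certificate exactly when $\max_a g_k(s,a)\le\gamma g_k(s,\mu(s))$ for all $s$. This says that $\mu(s)\in\{\pi_{k-1}(s),\pi_k(s)\}$ for all $s$, that is, $\mu\in\{\pi_{k-1},\pi_k\}$.

Take $\mathcal F=\{g_0,\dots,g_K\}$ and start from $(\pi_0,g_0)$. For $k<K$, the only certificates for $\pi_k$ are $g_k$ and $g_{k+1}$. Hence $f_k=g_k$ for all $k\le K$. ∎

The *pattern* of $f\in\mathbb R^{SA}$ is the set of pairs $(s,a)$ with $f(s,a)=\max_{a'}f(s,a')$. To count patterns we use the upper bound theorem (McMullen, 1970): a polytope of dimension $2m$ with $p$ facets has at most $\frac{p}{p-m}\binom{p-m}{m}$ vertices.

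**Lemma A.2.** *Let $1\le m\le S$. The members of an affine subspace of dimension at most $m$ have at most $2(23SA/m)^m$ patterns.*

*Proof.* The bound exceeds one and increases with $m$ on $[1,S]$, so we may assume the dimension is exactly $m$. Parametrize the coordinates by affine functions $\ell_{s,a}$ on $\mathbb R^m$, and let

$$Y=\{(x,y)\in\mathbb R^m\times\mathbb R^S:\ y_s\ge\ell_{s,a}(x)\text{ for all }s,a\}.$$

If $Y$ contains a line, the pattern is constant along some nonzero direction in $x$, and we can pass to a smaller dimension. Assume therefore that $Y$ contains no line.

Perturb the constant terms generically to obtain $Y'$. Make the perturbation small enough that every feasible basis of $Y'$ is feasible for $Y$. Here a basis is a set of $S+m$ constraints with independent normals.

A pattern $B$ is the set of constraints that are tight on the relative interior of some face $F$ of $Y$. This face is the set of minimizers of $\sum_{(s,a)\in B}(y_s-\ell_{s,a}(x))$ over $Y$. The same objective is bounded below on $Y'$. Take an optimal basis there, and let $B'$ be the support of its dual multipliers.

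This basis is also optimal for $Y$. By complementary slackness, $F$ consists of the points of $Y$ at which $B'$ is tight. Thus $B'$ determines $B$. Moreover, $B'$ contains a constraint of every state, because each $y_s$ has a positive coefficient in the objective.

It remains to count the possible sets $B'$. A vertex of $Y'$ has exactly $S+m$ tight constraints, of which $b_s\ge1$ belong to state $s$. The number of their subsets that meet every state is

$$\prod_s(2^{b_s}-1)\le\prod_s3^{b_s-1}=3^m.$$

Given a vertex, choose a set $I$ of $m$ states that includes all those with $b_s\ge2$. These states carry $2m$ independent tight constraints. So $(x,y_I)$ is a vertex of the polyhedron in $\mathbb R^{2m}$ defined by the $mA$ constraints of $I$, and it determines $(x,y)$.

One more inequality makes that polyhedron bounded without removing any vertex. It therefore has at most $2\binom{mA}{m}$ vertices. The number of patterns is at most

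$$3^m\binom Sm\cdot2\binom{mA}m\le2\Big(\frac{3e^2SA}{m}\Big)^m\le2\Big(\frac{23SA}m\Big)^m.\qquad∎$$

**Proof of the upper bound in Theorem 3.2.** Suppose $1\le k<l$ and that $f_k$ and $f_l$ have the same pattern. Then $\mu_k$ is greedy for $f_l$, so $T_{\mu_k}f_l=Tf_l\ge f_l$. Claim A.1 gives $f_l=f_{k+1}$. Distinct productive iterations start from distinct estimates, so at most two productive iterations $k\ge1$ share a pattern.

The sum $\mathbf 1^\top f_k$ strictly increases along productive iterations, so it vanishes at most once. For every other productive iteration, $f_k$ is a positive multiple of a point in one of the two sets $\{f\in\mathcal F:\mathbf 1^\top f=\pm1\}$. These are affine subspaces of dimension at most $m$, and positive scaling preserves patterns.

By Lemma A.2, the total, including $k=0$, is at most $8(23SA/m)^m+2\le9(23SA/m)^m$. ∎

**Proof of Proposition 3.3.** For any $g$, the set $\{f\in\mathcal F:f\le g\}$ is nonempty, closed, and closed under maxima. It therefore has a greatest element $Gg$. The map $G$ is monotone and commutes with adding constants. Hence $GT_\mu$ and $GT$ are monotone $\gamma$-contractions in $\ell_\infty$, with fixed points $f^\mu\le f^*$.

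A certificate $f\in\mathcal F$ for $\mu$ satisfies $f\le GT_\mu f$, so $f\le f^\mu$. Since $f^\mu$ is itself a certificate, $f_{k+1}=f^{\mu_k}$. Define

$$E_k=\|f^*-f_k\|_\infty,\qquad \delta_k=\max_s\big[\max_af^*(s,a)-f^*(s,\mu_k(s))\big].$$

For $k\ge1$, we have $f_{k+1}\ge GT_{\mu_k}f_k=GTf_k$, so $E_{k+1}\le\gamma E_k$. Greediness and $f_k\le f^*$ also give $\delta_k\le E_k$ for $k\ge1$. For all $k\ge0$, the bound $\|GT_{\mu_k}f^*-f^*\|_\infty\le\gamma\delta_k$ gives $E_{k+1}\le\gamma\delta_k/(1-\gamma)$.

Together, these yield $\delta_l\le\gamma^{l-k}\delta_k/(1-\gamma)$ for $l>k$. Since $\gamma^L<1-\gamma$, a pair attaining $\delta_k>0$ is never used from iteration $k+L$ onward. At most $S(A-1)$ pairs can be eliminated in this way. Hence $\delta_k=0$ for some $k\le S(A-1)L$, and then $f_{k+1}=f^*$. ∎

### A.2 The Corridor

Fix $m\ge1$, $q\ge2$ and $n=q(A-1)+1$. Let $R_0=1$ and $R_i=nR_{i-1}+1$, so that $R_m\ge n^m+1$.

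For $1\le i\le m$ and $0\le j\le n$, define linear forms in $\theta=(\tau,x)\in\mathbb R\times\mathbb R^m$ by

$$h_{i,j}=x_i-\big(jR_{i-1}+\tfrac12\big)\tau,\qquad \psi_{i,j}=\begin{cases}0&\text{if }i=1,\\ x_{i-1}&\text{if }i\ge2,\ j\text{ even},\\ R_{i-1}\tau-x_{i-1}&\text{if }i\ge2,\ j\text{ odd}.\end{cases}$$

Put $\omega_1=2$, and $\omega_i=1$ for $i\ge2$. For a *word* $c\in\{0,\dots,n-1\}^m$, let

$$\xi_i=x_i-c_iR_{i-1}\tau-\psi_{i,c_i},\qquad \Pi_c=\{x:\ 0\le\xi_i(1,x)\le\omega_i\text{ for all }i\}.$$

Induction on $i$ gives $0\le x_i\le R_i$ on $\Pi_c$.

At $\tau=1$, each $x_i$ is an integer plus a sum $\pm\xi_1\pm\dots\pm\xi_i$. Thus $x_m$ has a unique maximizer $v^+(c)$ and a unique minimizer $v^-(c)$ on $\Pi_c$, and both are integer points. For $x\in\Pi_c$ and $v=v^+(c)$,

$$|v_i-x_i|\le\sum_{l=1}^m|\xi_l(1,v)-\xi_l(1,x)|=v_m-x_m.\tag{4}$$

Finally, define the word $D(x)$ by

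$$D_i(x)=\big|\{j\in\{1,\dots,n-1\}:h_{i,j}(1,x)>0\}\big|.$$

**Lemma A.3.** *Let $N=n^m$. The words can be listed as $c^0=0,c^1,\dots,c^{N-1}$ so that, with $c^{-1}=c^0$ and $c^N=c^{N-1}$,*

$$D(v^\pm(c^k))=c^{k\pm1}\qquad(0\le k<N).$$

*Moreover, $v_m^+(c^k)=R_m$ if and only if $k=N-1$, and $v^-_m(c^k)=0$ if and only if $k=0$.*

*Proof.* For $m=1$, we have $\Pi_c=[c,c+2]$ and $R_1=n+1$. Also $D(c+2)=\min\{c+1,n-1\}$ and $D(c)=\max\{c-1,0\}$. The natural order therefore works.

For $m\ge2$, list the words in blocks according to their last digit $j=0,\dots,n-1$. Within block $j$, order the shorter words $c'$ by the list for $m-1$ if $j$ is even, and by its reverse if $j$ is odd. Write $R=R_{m-1}$. On $\Pi_{(c',j)}$,

$$x_m=jR+\psi_{m,j}+\xi_m.$$

At the maximizer, $\xi_m=1$. The first $m-1$ coordinates are $v^+(c')$ for even $j$ and $v^-(c')$ for odd $j$. The induction hypothesis gives two cases.

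- If $c'$ is not last in its block, the lower digits advance to the next word of the block, and $0\le\psi_{m,j}\le R-1$. Then $jR+1\le x_m\le(j+1)R$, so $D_m=j$ and $x_m<R_m$.
- If $c'$ is last, the lower digits remain $c'$, and $\psi_{m,j}=R$. Then $x_m=(j+1)R+1$, so $D_m=\min\{j+1,n-1\}$. Also $x_m=R_m$ exactly when $j=n-1$.

At the minimizer, $\xi_m=0$ and the roles of $v^+(c')$ and $v^-(c')$ are exchanged.

- If $c'$ is not first in its block, the lower digits move back one place, and $1\le\psi_{m,j}\le R$. Then $D_m=j$ and $x_m>0$.
- If $c'$ is first, the lower digits remain $c'$, and $x_m=jR$. Then $D_m=\max\{j-1,0\}$, and $x_m=0$ exactly when $j=0$.

Each block ends with the shorter word that begins the next block. The claims follow. ∎

**Lemma A.4.** *Along any line segment contained in $\bigcup_c\Pi_c$, the coordinate $x_m$ varies by at most $n+3m-2$.*

*Proof.* Let $W_i$ be the length of the range of $x_i$ on the segment. We have $W_1\le R_1=n+1$, so it suffices to prove $W_i\le W_{i-1}+3$ for $i\ge2$.

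Write $R=R_{i-1}\ge4$, and let $\Lambda(t)=\operatorname{dist}(t-\frac12,\,2R\mathbb Z)$. This function has slopes $\pm1$, with kinks at distance $R$ from one another. On $\Pi_c$, we have $x_{i-1}=\operatorname{dist}(x_i-\xi_i,\,2R\mathbb Z)$ with $\xi_i\in[0,1]$. Thus, on the whole segment,

$$|x_{i-1}-\Lambda(x_i)|\le\tfrac12.\tag{5}$$

Assume $W_i>2$, and let $I$ be the range of $x_i$. On the segment, $x_{i-1}$ is an affine function of $x_i\in I$.

Suppose a kink $b\in I$ lies more than 1 away from both ends of $I$. Choose $\rho\in(1,R]$ with $b\pm\rho\in I$. Then

$$|\Lambda(b-\rho)-2\Lambda(b)+\Lambda(b+\rho)|=2\rho>2.$$

But (5) bounds the left side by 2, since an affine function has zero second difference. Hence $\Lambda$ is affine on the interval obtained by shortening $I$ by 1 at each end. Applying (5) at the ends of that interval gives $W_{i-1}\ge(W_i-2)-1$. ∎

### A.3 The MDP and the Lower Bound

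Partition $\{1,\dots,n-1\}$ into its residue classes $J_1,\dots,J_q$ modulo $q$. Each class has $A-1$ elements. Write $J(j)$ for the class containing $j$, and set $J(0)=J(n)=\emptyset$.

The MDP has the following states:

- five special states $z,z',w,g,o$;
- $mq$ *digit states* $u_{i,p}$, for $1\le i\le m$ and $1\le p\le q$;
- $mq$ *test states*, among whose state–action pairs we select distinct pairs $t_{i,j}$ for $1\le i\le m$ and $0\le j\le n$.

There are enough test pairs because $n+1\le qA$. With $q$ as in (3), we have used $2mq+5\le S$ states. Any remaining states are idle.

For a linear form $\ell$ in $\theta$, write

$$[\ell]=\frac{\ell+M(x_m+R_m\tau)}{3MR_m}.$$

Here $M$ is a positive integer that is at least the sum of the absolute coefficients of each form bracketed below. The table defines the MDP and a linear map $\theta\mapsto f_\theta$.

| Pair | Next state | Reward | Value of $f_\theta$ |
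|---|---|---|---|
| $(w,0)$ | $z$ | $1/2$ | $\tau/2$ |
| $(w,a)$, $a\ge1$ | $z$ | $1$ | $x_m/(2R_m-1)$ |
| $(g,0)$ | $w$ | $0$ | $\gamma\tau/2$ |
| $(g,1)$ | $z$ | $1$ | $0$ |
| $(o,a)$ | $z$ | $1$ | $[0]$ |
| $(u_{i,p},a)$ | $z$ | $1$ | $[2\sum_l h_{i,l}]$, summed over the $a$ smallest $l\in J_p$ |
| $t_{i,0}$ | $o$ | $0$ | $\gamma[\psi_{i,0}-\tau/2-h_{i,0}]$ |
| $t_{i,j}$, $j\in J_p$ | $u_{i,p}$ | $0$ | $\gamma[\psi_{i,j}-\tau/2+h_{i,j}+2\sum_{l\in J_p,\,l<j}h_{i,l}]$ |
| $t_{i,n}$ | $o$ | $0$ | $\gamma[\psi_{i,n}-\tau/2+h_{i,n}]$ |
| all others | $z$ | $0$ | $0$ |

The values at $(w,0)$ and at the digit states determine $\theta$. So $\mathcal G=\{f_\theta:\theta\in\mathbb R^{m+1}\}$ has dimension $m+1$.

For $x\in\Pi_c$, every bracketed form satisfies $|\ell(1,x)|\le MR_m$. Consequently,

$$0\le f_{(1,x)}\le\mathbf 1\qquad(x\in\Pi_c).\tag{6}$$

A deterministic policy $\mu$ *spells* the word $c$ if $\mu(u_{i,p})=|J_p\cap[1,c_i]|$ for all $i$ and $p$.

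**Claim A.5.** *A policy that spells $D(x)$ is greedy for $f_{(1,x)}$ at every digit state. If $x$ is an integer point, every deterministic greedy policy spells $D(x)$. At $w$, action $0$ is the unique greedy action if $x_m<R_m-\frac12$, and it is not greedy if $x_m=R_m$.*

*Proof.* At $u_{i,p}$, the value of action $a$ minus that of action $a-1$ is a positive multiple of $h_{i,l}$, where $l$ is the $a$-th smallest element of $J_p$. The numbers $h_{i,l}(1,x)$ decrease in $l$ and are nonzero at integer points. This proves the first two statements. The last is read from the table. ∎

**Lemma A.6.** *Let $\mu$ spell $c$.*

1. *The inequalities $T_\mu f_\theta\ge f_\theta$ at $t_{i,c_i}$ and $t_{i,c_i+1}$ are together equivalent to $0\le\xi_i\le\omega_i\tau$.*
2. *If also $\mu(w)=0$, then $f_{(1,v^+(c))}$ is the greatest certificate for $\mu$ in $\mathcal G$.*

*Proof.* Fix $i$ and drop it from the subscripts. Write $b=c_i$ and $R=R_{i-1}$. The common term in the brackets cancels, so

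$$(T_\mu f_\theta-f_\theta)(t_j)=\frac{\gamma\,\sigma_j}{3MR_m},$$

where

$$\sigma_j=\begin{cases}\ \ \,h_j-\psi_j+\dfrac\tau2+2\displaystyle\sum_{l\in J(j),\ j<l\le b}h_l&\text{if }j\le b,\\[3ex] -h_j-\psi_j+\dfrac\tau2-2\displaystyle\sum_{l\in J(j),\ b<l<j}h_l&\text{if }j>b.\end{cases}$$

The sums are empty for $j=b$ and $j=b+1$. Substituting the definitions gives $\sigma_b=\xi_i$ and $\sigma_{b+1}=\omega_i\tau-\xi_i$. This proves the first statement.

**Feasibility.** Let $\tau=1$ and $x\in\Pi_c$. We show that $f_{(1,x)}$ is a certificate. We have $0\le\psi_j\le R$ for all $j$. Since $\sigma_b\ge0$ and $\sigma_{b+1}\ge0$, it follows that $h_b\ge-\frac12$ and $-h_{b+1}\ge-\frac12$.

For $j<b$, the identity $h_l=h_b+(b-l)R$ gives

$$h_j-\psi_j+\tfrac12\ge(b-j-1)R\ge0.$$

The only other term of $\sigma_j$ that can be negative is $2h_b\ge-1$. It appears only if $b\in J(j)$. In that case $b-j\ge q\ge2$, so $(b-j-1)R\ge1$. Hence $\sigma_j\ge0$.

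For $j>b+1$, we similarly have

$$-h_j-\psi_j+\tfrac12\ge(j-b-2)R\ge0.$$

The only other term that can be negative is $-2h_{b+1}\ge-1$. It appears only if $j-b-1\ge q\ge2$. Again $\sigma_j\ge0$.

The inequalities at $(w,0)$ and $(g,0)$ hold with equality. Those at pairs with reward 1 follow from (6). All remaining ones read $0\ge0$.

**Maximality.** Let $f_\theta$ be any certificate for $\mu$. The first statement gives $\tau\ge0$, and the inequality at $(w,0)$ gives $\tau\le1$. If $\tau=0$, all $\xi_i$ vanish and $\theta=0$. In every case, then, $f_\theta=\tau f_{(1,x)}$ for some $x\in\Pi_c$. By (6), $f_\theta\le f_{(1,x)}$.

Let $v=v^+(c)$. By (4), every bracketed form satisfies

$$|\ell(1,v)-\ell(1,x)|\le M(v_m-x_m).$$

So $[\ell]$ does not decrease from $x$ to $v$. Neither do the unbracketed entries. Thus $f_{(1,x)}\le f_{(1,v)}$. ∎

**Proof of the lower bound in Theorem 3.2.** Run RPI on $\mathcal G$ from $\mu_0\equiv0$ and $f_0=0$. This is a valid initialization because $r\ge0$, and $\mu_0$ spells $c^0$.

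Suppose $\mu_k$ spells $c^k$ and $\mu_k(w)=0$. Since $f_k$ is a certificate for $\mu_k$, it lies below the greatest certificate given by Lemma A.6. Hence

$$f_{k+1}=f_{(1,v^+(c^k))}.\tag{7}$$

If $k<N-1$, Lemma A.3 and Claim A.5 show that $\mu_{k+1}$ spells $c^{k+1}$ and that $\mu_{k+1}(w)=0$, however ties are broken. Thus (7) holds for all $k<N$.

The points $v^+(c^k)$ with $k<N-1$ have distinct words $D$, and only $v^+(c^{N-1})$ has $x_m=R_m$. The estimates $f_0,\dots,f_N$ are therefore distinct. Finally, $N=n^m\ge(SA/(12m))^m$. ∎

### A.4 The Perturbed Class

Let $\mathbf e_{s,a}$ denote a coordinate vector. Every pair leads to $z$, $w$, $o$ or a digit state. Among these, only $w$ has actions of different values. Thus

$$Q_\mu=Q_*-\tfrac\gamma2\,\mu(0|w)\,\mathbf e_{g,0}.\tag{8}$$

A policy with $\mu(0|w)=1$ loses $1/2$ at $w$.

Let $\Phi_\epsilon$ consist of the $m+1$ columns of the map $\theta\mapsto f_\theta$, together with

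$$\mathbf 1,\qquad Q_*,\qquad \chi_\epsilon=\mathbf e_{g,0}+\epsilon\,\mathbf e_{z',0}.$$

All entries lie in $[-1,1]$. The coefficients of a linear combination can be recovered successively from $(z,0)$, $(g,1)$, $(w,0)$, the digit states, and $(g,0)$. So $\Phi_\epsilon$ has full column rank.

**Claim A.7.** *Let $\epsilon>0$. If $f\in\mathcal F_\epsilon$ is a nonnegative certificate for a policy $\mu$, then $f=f_\theta+yQ_*$ for some $\theta$ and some $y\ge0$. If also $\mu(0|w)=1$, then $y=0$.*

*Proof.* Write $f=f_\theta+yQ_*+\alpha\mathbf 1+\beta\chi_\epsilon$. We have $0\le f\le Q_*$, and $Q_*$ vanishes at $(z,0)$ and $(z',0)$. The first pair gives $\alpha=0$. The second then gives $\epsilon\beta=0$. Hence $y=f(g,1)\ge0$.

If $\mu(0|w)=1$, the inequality at $(g,0)$ reads $\gamma(\tau/2+y)\le\gamma(\tau/2+y/2)$. So $y\le0$. ∎

**Proof of Theorem 3.4.** By (8), the vector $Q_*-\frac\gamma2\mu(0|w)\chi_\epsilon\in\mathcal F_\epsilon$ differs from $Q_\mu$ only at $(z',0)$, and there by at most $\gamma\epsilon/2$. This proves statement 1.

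If $\epsilon=0$, each $Q_\mu$ lies in the class and is the greatest certificate for $\mu$. Thus $f_1=Q_{\mu_0}$ and $\mu_1(w)\ne0$. Then $f_2=Q_*$ by (8). This proves statement 2.

Let $\epsilon>0$. Whenever $\mu_k(w)=0$, Claim A.7 shows that the feasible set of (1) lies in $\mathcal G$. The first $N$ iterations therefore follow (7), and $\mu_0,\dots,\mu_{N-1}$ all choose action 0 at $w$.

The estimate $f_N$ has $x_m=R_m$, so $\mu_N(w)\ne0$. By (8), $Q_{\mu_N}=Q_*\in\mathcal F_\epsilon$, and so $f_{N+1}=Q_*$. No earlier estimate equals $Q_*$, because all of them vanish at $(g,1)$. This proves statement 3.

For statement 4, the vector $Q_{\mu_0}-\frac{\gamma\epsilon}2\mathbf e_{z',0}$ lies in $\mathcal F_\epsilon$. It is a certificate for $\mu_0$ because no transition enters $z'$. Every certificate is at most $Q_{\mu_0}$, so the maximizer of $\mathbf 1^\top f$ satisfies

$$\|Q_{\mu_0}-f_1\|_1\le\gamma\epsilon/2<1/2.$$

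Hence $f_1(w,1)>1/2\ge f_1(w,0)$. It follows that $\mu_1(w)\ne0$ and $f_2=Q_*$. ∎

**Proof of Theorem 3.5.** We show by induction that, for $1\le k\le n^m/(n+3m)$,

$$f_k=f_{(1,x)}\ \text{ for some }x\text{ with }x_m\le k(n+3m),\qquad\text{and}\qquad\mu_k(0|w)=1.$$

The first assertion holds for $k=1$ because $v_m^+(c^0)=m+1$.

Suppose it holds for $k$. Then $x_m\le n^m\le R_m-1$, so $f_k(w,a)<1/2=f_k(w,0)$ for $a\ge1$. At $(g,0)$, the inequality $T_{\mu_k}f_k\ge f_k$ requires

$$\sum_a\mu_k(a|w)f_k(w,a)\ge\tfrac12.$$

This forces $\mu_k(0|w)=1$, which is the second assertion.

Claim A.7 now gives $f_{k+1}\in\mathcal G$. Also $1/2=f_k(w,0)\le f_{k+1}(w,0)\le1/2$, so $f_{k+1}=f_{(1,x')}$ for some $x'$.

Let $\bar x$ lie on the segment from $x$ to $x'$. By (2) and convexity, $f_{(1,\bar x)}$ is a certificate for $\mu_k$, so $Tf_{(1,\bar x)}\ge f_{(1,\bar x)}$. By Claim A.5, the inequalities at all test pairs then hold for a policy that spells $D(\bar x)$. Lemma A.6(1) gives $\bar x\in\Pi_{D(\bar x)}$.

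The segment thus lies in $\bigcup_c\Pi_c$, and Lemma A.4 gives $x'_m\le x_m+n+3m$. This completes the induction.

CRPI has the same first estimate as RPI and satisfies (2) for any step sizes in $[0,1]$. The conclusion therefore applies to it. ∎

**Proof of Remark 3.7.** Add two states $p_{1/2}$ and $p_1$. Each pair that paid $\rho\in\{\frac12,1\}$ now pays zero and leads to $p_\rho$. At $p_\rho$, action 0 pays zero, every other action pays $\rho/\gamma$, and all actions lead to $z$. The values of $Q_*$ at the old pairs are unchanged.

Extend $f_\theta$ and $\chi_\epsilon$ by zero, use the new $\mathbf 1$ and $Q_*$, and add the new reward vector $r$ as a feature.

For $\mu_0\equiv0$, we have $Q_{\mu_0}=r$. Hence $f_1=r$ for every initial certificate. This estimate vanishes at the old pairs, so the tie-breaking rule selects action 0 at every old state.

All later feasible estimates satisfy $r\le f\le Q_*$. They therefore equal $r$ at the two new states, where every greedy policy collects the reward. As in Claim A.7, they have the form $f_\theta+yQ_*+(1-y)r$. On vectors of this form, the constraints at the new pairs hold automatically, and those at the old pairs are the original ones. The run of Theorem 3.4(3) is thus reproduced one iteration later. ∎
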